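# Blind Separation of $m$ Noncircular Complex-Valued Sources from About $m^{4/3}$ Snapshots

Claude

*Autonomous unpublished manuscript*

We show that noncircularity changes the exponent of the data-record length needed for computationally efficient independent component analysis. Separating $m$ sources by kurtosis alone, or by second-order statistics alone, calls for about $m^2$ snapshots. We construct a polynomial-time algorithm that needs only $m^{4/3}$ snapshots, up to logarithmic factors, when the kurtoses are bounded away from zero and the circularity coefficients $\lambda_l$ are spread out. For an arbitrary circularity spectrum, it extracts the $i$th such source from $N$ snapshots whenever $\sum_l[N(\lambda_l-\lambda_i)^2+\sqrt N]^{-1}$ is below an inverse power of $\log N$. Conversely, when this sum exceeds a power of $\log (mN)$, low-degree polynomials cannot even detect a symmetric source among Gaussian interferers with the same spectrum, provided that the spectrum stays away from one. In this model of computation, the sum therefore locates the threshold for each source, and the exponent $4/3$ cannot be improved.

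## 1. INTRODUCTION

In complex-valued independent component analysis (ICA), one observes $N$ snapshots

$$\mathbf x(k)=\mathbf A\mathbf s(k),\qquad 1\le k\le N,\tag{1}$$

where $\mathbf A$ is an unknown invertible $(m\times m)$ matrix and $\mathbf s(k)$ has independent entries. The task is to find vectors $\mathbf b$ for which $y(k)=\mathbf b^H\mathbf x(k)$ is nearly a multiple of one source. Two properties of the sources can be used. Non-Gaussianity underlies JADE [1] and FastICA [2, 3]. Noncircularity underlies the strong-uncorrelating transform (SUT), which identifies sources with distinct circularity coefficients from second-order statistics [4, 5].

Douglas [6] derived kurtosis-based fixed-point algorithms that remain valid for noncircular sources, one of which uses the SUT for prewhitening; see also [7]. His analysis takes $N\to\infty$, whereas the advantage that his simulations show is greatest for short records. For fixed $m$, the benefit of using both properties together is well understood [8, 9]. These results do not say how short the record can be when $m$ is large.

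For each property separately, the answer is quadratic. For real-valued non-Gaussian sources, Auddy and Yuan [10] show that order $m$ snapshots suffice with unlimited computation. They also give a polynomial-time method using about $m^2$ snapshots, and a lower bound of that order for low-degree polynomials. (A nearly linear bound reported earlier in [11] is at odds with this evidence, and we do not rely on it.) For Gaussian sources observed through two covariance matrices, Bi et al. [12] prove that order $m^2$ snapshots are necessary. Their model covers noncircular Gaussian sources under real orthogonal mixing.

In this paper, we show that the two properties together give a smaller exponent than either gives alone. The reason can be stated informally. With $N\ll m^2$ snapshots and evenly spread coefficients, the SUT does not isolate a source, but it confines the source to about $m^2/N$ adjacent outputs. A fourth-order method can work within those outputs once $N\gtrsim(m^2/N)^2$, that is, once $N\gtrsim m^{4/3}$. Theorem 4 proves a version of this statement for every circularity spectrum, and Theorem 5 gives a matching low-degree lower bound.

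Several of our tools come from other work. Confinement of eigenvectors to a spectral band is known for deformed Wigner matrices [13, 14], and we use the Schur-complement method of that subject [15]. High-dimensional sample circularity coefficients were studied in [16] for impropriety testing. Our search within a band adapts the spectral truncation and random contraction of Schramm and Steurer [17]. The lower bound uses the Hermite method of [18], which is applied to a hidden non-Gaussian direction in [19]. Our contributions are the threshold itself, the localization theorem for the SUT, and a hard family of mixtures with an exactly prescribed circularity spectrum.

## 2. ON THE CROWDING OF CIRCULARITY COEFFICIENTS

Let $j=\sqrt{-1}$. The snapshots are independent and identically distributed, and the sources have zero means. As in [6, Theorem 1], we absorb complex scale factors into $\mathbf A$ so that

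$$E\{|s_i|^2\}=1,\qquad E\{s_i^2\}=\lambda_i\in[0,1].\tag{2}$$

The kurtosis of $s_i$ is $\kappa_i=E\{|s_i|^4\}-2-\lambda_i^2$. We assume that

$$(E\{|s_i|^p\})^{1/p}\le Kp\quad\text{for all }p\ge1,\tag{3}$$

which admits bounded constellations as well as Gaussian and Laplacian sources. The source distributions and the coefficients $\lambda_i$ are unknown. With $\mathbf c=\mathbf A^H\mathbf b$, the interchannel interference of $\mathbf b$ relative to source $i$ is

$$\mathrm{ICI}_i(\mathbf b)=\sum_{l\ne i}|c_l|^2/|c_i|^2 .$$

Our results are expressed through the *crowding index*

$$\Phi_i=\sum_{l=1}^m\frac1{N(\lambda_l-\lambda_i)^2+\sqrt N}.\tag{4}$$

Without the term $\sqrt N$, the sum over $l\neq i$ is an inverse-square energy of the type that governs Gaussian separation [12]. The term $\sqrt N$ is the contribution of the kurtosis. The following elementary bounds are proved in Appendix A.

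**Theorem 1.** *The crowding index has the following properties.*

*(i) $m/(2N)\le\Phi_i\le m/\sqrt N$, and the upper bound is attained when all coefficients are equal.*

*(ii) If no interval of length $m^{-1/3}$ contains more than $Bm^{2/3}$ coefficients, then $\Phi_i\le5B(m^{4/3}/N)^{1/2}$ for all $i$ and all $N\ge m^{4/3}$.*

*(iii) For every spectrum, at least half of the sources have $\Phi_i\ge m/(8N^{3/4})$.*

We call a spectrum *spread* if it satisfies the condition in (ii) with $B$ fixed. By the Chernoff bound, coefficients drawn independently from a bounded density are spread with probability tending to one. No minimum gap is required, and many coefficients may coincide.

For Sections 3 and 4, fix $\kappa_0>0$ and put

$$L=\log N,\qquad\eta=N^{-1/4},\qquad\varepsilon=L^{-a},\tag{5}$$

where $a$ is a large absolute constant. Source $i$ is *uncrowded* if $\Phi_i\le\varepsilon$. We assume that $m\le2\varepsilon N$, which holds whenever some source is uncrowded.

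An event holds *with high probability* if its failure probability decays faster than every power of $N$, uniformly for fixed $K$ and $\kappa_0$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le L^{C_0}Y$ with high probability, where $C_0$ is absolute and independent of $a$. Only finitely many such exponents occur. We may therefore take $a$ so large that every quantity shown to be $O_\prec(\sqrt\varepsilon)$ is $o(1/L)$. Constants $c,C$ may depend on $K$ and $\kappa_0$. Unmarked matrix norms are spectral norms.

## 3. ON THE STRONG-UNCORRELATING TRANSFORM FOR SHORT RECORDS

Divide the record into $4+\lceil\log L\rceil$ batches of $3n$ snapshots each, with $n$ as large as possible. Then $N/L\le n\le N$ for large $N$. The symbol $\hat E$ denotes an average over $n$ snapshots, disjoint pairs, or disjoint triples from the batch in use.

From the first batch, form

$$\mathbf x^\circ(k)=\frac{\mathbf x(3k-2)+\mathbf x(3k-1)+j\,\mathbf x(3k)}{\sqrt3},\qquad1\le k\le n.\tag{6}$$

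These vectors obey (1) with the same $\mathbf A$ and with circularity coefficients $\nu_l=\lambda_l/3$. This step keeps real-valued sources away from the degenerate coefficient one. Compute their SUT [5], that is, a matrix $\mathbf G$ with

$$\mathbf G\hat E\{\mathbf x^\circ\mathbf x^{\circ H}\}\mathbf G^H=\mathbf I,\qquad \mathbf G\hat E\{\mathbf x^\circ\mathbf x^{\circ T}\}\mathbf G^T=\operatorname{diag}(\hat\nu_k),\quad\hat\nu_k\ge0.\tag{7}$$

Put $\boldsymbol\Gamma=\mathbf{GA}$, and group the outputs into overlapping bands

$$\mathcal B_q=\{k:|\hat\nu_k-q\eta|\le2\eta\},\qquad q=0,1,\dots,\lceil1/\eta\rceil.\tag{8}$$

The next theorem is proved in Appendix C, using the concentration bounds of Appendix B.

**Theorem 2.** *We have $\boldsymbol\Gamma^H\boldsymbol\Gamma-\mathbf I\prec\sqrt\varepsilon$. With high probability, each uncrowded source $i$ has a band $\mathcal B_q$ for which*

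$$|\mathcal B_q|\prec\varepsilon\sqrt N,\qquad\sum_{k\notin\mathcal B_q}|\Gamma_{ki}|^2\prec\varepsilon.\tag{9}$$

*Remark 1.* The sampling error in (7) has norm of order $\sqrt{m/N}$. At $N\approx m^{4/3}$ this is $m^{-1/6}$, which is much larger than the band width $m^{-1/3}$. A perturbation bound based on this norm would lead only to the exponent $3/2$. The proof also does not assume that the band is centered at $\nu_i$, since the other sources can displace it.

## 4. A FIXED-POINT ALGORITHM FOR SHORT RECORDS

### 4.1. Preliminaries

Let $\mathbf u=\mathbf F\mathbf s$ consist of $d$ entries of $\mathbf{Gx}$, and let $\mathbf f_l$ be the columns of $\mathbf F$. On the real space of Hermitian $(d\times d)$ matrices, with inner product $\operatorname{tr}(\mathbf{XY})$, the cumulant operator of $\mathbf u$ is

$$Q(\mathbf X)=\sum_l\kappa_l(\mathbf f_l^H\mathbf X\mathbf f_l)\,\mathbf f_l\mathbf f_l^H.\tag{10}$$

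For two independent snapshots, set $\boldsymbol\Delta=\mathbf{uu}^H-\mathbf u'\mathbf u'^H$ and $\boldsymbol\Delta'=\mathbf u\mathbf u'^H+\mathbf u'\mathbf u^H$. We estimate $Q$ by the self-adjoint operator

$$\hat Q(\mathbf X)=\tfrac12\hat E\{\operatorname{tr}(\boldsymbol\Delta\mathbf X)\boldsymbol\Delta-\operatorname{tr}(\boldsymbol\Delta'\mathbf X)\boldsymbol\Delta'\}.\tag{11}$$

A subscript on $\hat Q$ indicates the batch used.

### 4.2. Search within a band

Carry out the following steps for every band whose size $d$ satisfies $1\le d\le\sqrt N$.

1. Find an orthonormal basis $\mathbf X_1,\dots,\mathbf X_r$ for the span of the eigenmatrices of $\hat Q_2$ whose eigenvalues have modulus at least $\kappa_0/2$.
2. Form $\mathbf H_k=\hat Q_3(\mathbf X_k)$ and $\boldsymbol\Sigma=\sum_k\mathbf H_k^2$.
3. For each eigenvalue $t$ of $\boldsymbol\Sigma$, let $\boldsymbol\Pi$ be the spectral projector onto the eigenvalues at most $t$. Draw $\lceil d^2L^2\rceil$ independent matrices
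$$\mathbf Z=\sum_{k=1}^r g_k\boldsymbol\Pi\mathbf H_k\boldsymbol\Pi,\tag{12}$$
where the $g_k$ are independent real standard Gaussian variables.
4. For each $\mathbf Z$, take a unit eigenvector whose eigenvalue has largest modulus. Pad it with zeros outside the band to obtain a *candidate* $\mathbf v\in\mathbb C^m$.

Appendix D establishes the following property of the candidates, where $\mathbf e_i$ is the $i$th coordinate vector.

**Theorem 3.** *With high probability, each uncrowded source with $|\kappa_i|\ge\kappa_0$ has a candidate satisfying $\boldsymbol\Gamma^H\mathbf v-e^{j\theta}\mathbf e_i\prec\sqrt\varepsilon$ for some real $\theta$.*

### 4.3. Screening and fixed-point refinement

Form $\hat Q_4$ from all $m$ entries of $\mathbf{Gx}$, and put $\hat\kappa=\mathbf v^H\hat Q_4(\mathbf{vv}^H)\mathbf v$. Accept the candidate $\mathbf v$ if

$$|\hat\kappa|\ge\kappa_0/2,\qquad\|\hat Q_4(\mathbf{vv}^H)-\hat\kappa\mathbf{vv}^H\|\le1/L.\tag{13}$$

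For each accepted candidate, start from $\mathbf b=\mathbf G^H\mathbf v$ and perform one update on each remaining batch. An update first scales $\mathbf b$ so that $y=\mathbf b^H\mathbf x$ has $\hat E\{|y|^2\}=1$, and then sets

$$\mathbf b\leftarrow\hat E\{\mathbf{xx}^H\}^{-1}\Big[\hat E\{|y|^2y^*\mathbf x\}-\hat E\{y^2\}^*\hat E\{y\mathbf x\}\Big]-2\mathbf b.\tag{14}$$

This is Douglas's update [6, (51)–(52)], conjugated and written in unwhitened coordinates. Finally, retain a maximal set of outputs whose pairwise sample correlation coefficients, on the last batch, have modulus below $1/2$.

### 4.4. Performance of the algorithm

We count an eigenvalue or Takagi decomposition of order $d$ as $O(d^3)$ operations. Our main result is proved in Appendix E.

**Theorem 4.** *There is an absolute constant $a$ with the following property. Assume (1)–(3), $N\ge N_0(K,\kappa_0)$, and $m\le2N/\log^aN$. The algorithm uses $O(N^5)$ operations. For every invertible $\mathbf A$, with probability at least $1-1/N$, its outputs correspond to distinct sources, and the output $\mathbf b$ for source $i$ satisfies*

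$$\mathrm{ICI}_i(\mathbf b)\le\frac mN\log^{a/2}N.\tag{15}$$

*These sources include every source for which*

$$|\kappa_i|\ge\kappa_0\quad\text{and}\quad\Phi_i\le\log^{-a}N.\tag{16}$$

Combining this theorem with Theorem 1(ii) gives the following.

**Corollary 1.** *Suppose that the spectrum is spread and that $|\kappa_i|\ge\kappa_0$ for all $i$. For large $m$, the algorithm separates all $m$ sources with accuracy (15), with probability at least $1-1/N$, whenever*

$$N\ge m^{4/3}\log^{2a+1}m.$$

Table 1 shows the record length at which $\Phi_i$ reaches order one in several situations.

**Table 1:** Record lengths determined by (4).

| Circularity spectrum | Order of $N$ |
|---|---|
| All coefficients equal | $m^2$ |
| $M\le m^{1/3}$ equally populated levels, evenly spaced in a fixed interval | $(m/M)^2$ |
| Coefficients evenly spaced in a fixed interval | $m^{4/3}$ |
| Source $i$ in a group of $k$ equal coefficients, at a fixed distance from the rest | $m+k^2$ |

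*Remark 2.* The result also applies to real-valued mixtures recorded independently under two variance regimes. If source $i$ has variances $p_i$ and $p_i'$ in the two regimes, then $\mathbf x+j\mathbf x'$ obeys (1) with $\lambda_i=|p_i-p_i'|/(p_i+p_i')$. Its $i$th kurtosis is the sum of the two real fourth cumulants divided by $(p_i+p_i')^2$. Under the hypotheses of Corollary 1, non-Gaussianity thus lowers the two-regime exponent of [12] from $2$ to $4/3$.

## 5. A MATCHING LOWER BOUND FOR LOW-DEGREE POLYNOMIALS

Condition (16) places no requirement on the kurtoses of the interfering sources, which may be Gaussian. In that case, any method that extracts source $i$ also distinguishes the mixture from Gaussian data, because the kurtosis of its output can be measured on fresh snapshots. The next theorem, proved in Appendix F, shows that low-degree polynomials fail at this easier task when $\Phi_i$ is large.

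**Theorem 5.** *Let $m,N\ge2$, and fix any spectrum $\lambda_1,\dots,\lambda_m\in[0,\lambda_*]$ with $\lambda_*<1$. Let $s_i$ have any distribution satisfying (2)–(3) whose third-order moments vanish, and let the other sources be Gaussian. There exist a Gaussian snapshot distribution and a distribution of real orthogonal matrices $\mathbf A$ with the following property.*

*Let $E_0$ refer to $N$ independent Gaussian snapshots, and let $E_1$ refer to (1) with $\mathbf A$ drawn once. Every real polynomial $p$ of degree at most $D$ in the real and imaginary parts of the data satisfies*

$$|E_1\{p\}-E_0\{p\}|^2\le\frac{CD^3\log^3(mN)}{\Phi_i}\operatorname{Var}_0\{p\},\tag{17}$$

*provided that the fraction is at most one. The constant $C$ depends only on $K$ and $\lambda_*$.*

Theorem 1(iii) now shows that no choice of spectrum improves the exponent.

**Corollary 2.** *Fix $\gamma>0$, and let $N\le m^{4/3-\gamma}$. For every spectrum in $[0,\lambda_*]$ and at least half of the indices $i$, the fraction in (17) tends to zero as $m\to\infty$, uniformly for $D\le m^{\gamma/5}$.*

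*Remark 3.* Theorem 5 is an unconditional statement about polynomials. Such bounds are standard evidence of computational hardness [18], but they do not cover all polynomial-time algorithms. In particular, lattice reduction can evade them for noiseless discrete sources [20]. The theorem also makes no claim about the narrower model in which every interferer is known to be non-Gaussian.

## 6. CONCLUSIONS

We have shown that the crowding index (4) determines, up to logarithmic factors, both a sufficient record length for polynomial-time extraction and a necessary one for low-degree detection. For spread spectra, $m^{4/3}$ snapshots suffice for complete separation, up to such factors. The gain comes from using the SUT to reduce the dimension at record lengths too short for it to separate the sources. The guarantees are asymptotic, and we have not optimized the logarithmic factors or the running time. Removing the division into batches, and extending the lower bound to non-Gaussian interferers, remain open.

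## APPENDICES

## A. PROOF OF THEOREM 1

Each denominator in (4) lies between $\sqrt N$ and $2N$, which gives (i).

For (ii), first evaluate (4) at $N=m^{4/3}$. At most $2Bm^{2/3}$ coefficients satisfy $k\le m^{1/3}|\lambda_l-\lambda_i|<k+1$. Hence $\Phi_i\le2B\sum_{k\ge0}(1+k^2)^{-1}\le5B$. The general case follows because $\sqrt N\,\Phi_i$ is nonincreasing in $N$.

For (iii), partition $[0,1]$ into at most $2N^{1/4}$ intervals of length at most $N^{-1/4}$. The intervals with fewer than $m/(4N^{1/4})$ coefficients contain at most $m/2$ coefficients in total. For any remaining source, each coefficient in its interval contributes at least $1/(2\sqrt N)$ to (4). □

## B. CONCENTRATION BOUNDS

Write $\|X\|_{(p)}=(E\{\|X\|^p\})^{1/p}$.

**Lemma 1.** *Let $\boldsymbol\xi$ stack the real and imaginary parts of independent zero-mean variables satisfying (3). For a fixed vector $\mathbf w$, a fixed matrix $\mathbf W$, and $p\ge2$,*

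$$\|\mathbf w^T\boldsymbol\xi\|_{(p)}\le Cp^{3/2}\|\mathbf w\|,\qquad\|\boldsymbol\xi^T\mathbf W\boldsymbol\xi-E\{\boldsymbol\xi^T\mathbf W\boldsymbol\xi\}\|_{(p)}\le Cp^3\|\mathbf W\|_F.$$

*In particular, these variables are $O_\prec(\|\mathbf w\|)$ and $O_\prec(\|\mathbf W\|_F)$.*

*Proof.* Real martingale differences satisfy $\|\sum d_k\|_{(p)}^2\le(p-1)\sum\|d_k\|_{(p)}^2$ [21]. Treating real and imaginary parts separately gives the first bound.

For the second, reveal the two-dimensional blocks $\boldsymbol\xi_k$ in order. The $k$th difference is the centered diagonal term plus $\boldsymbol\xi_k^T\sum_{l<k}(\mathbf W_{kl}+\mathbf W_{lk}^T)\boldsymbol\xi_l$. By the first bound, $\sum_k\|d_k\|_{(p)}^2\le Cp^5\|\mathbf W\|_F^2$. The last assertion is Markov's inequality with $p=L$. □

**Lemma 2.** *Let $\mathbf Y$ be a random matrix with at most $N^2$ rows and columns. Suppose that $\|\mathbf Y\|_{(p)}\le Cp^6\beta$ for all $p\ge2$, and that $E\{\mathbf{YY}^H\}$ and $E\{\mathbf Y^H\mathbf Y\}$ have norm at most $v$. An average of $n$ independent copies satisfies*

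$$\hat E\{\mathbf Y\}-E\{\mathbf Y\}\prec\sqrt{v/n}+\beta/n.$$

*Proof.* Truncate at $\|\mathbf Y\|\le R=L^7\beta$. With high probability no sample changes, and by the Cauchy–Schwarz inequality the mean changes by $o(\beta/n)$. The matrix Bernstein inequality [22] bounds the probability that the centered sum has norm above $t$ by $2N^2\exp[-t^2/(2nv+4Rt/3)]$. □

Lemma 1 gives $\|\mathbf s\|_{(p)}\le Cp^{3/2}\sqrt m$, and $E\{\|\mathbf s\|^2|\mathbf w^H\mathbf s|^2\}\le Cm$ for unit $\mathbf w$. Thus, for $y=\mathbf c^H\mathbf s$ with a fixed unit vector $\mathbf c$,

$$(\hat E-E)\{\mathbf{ss}^H\},\quad(\hat E-E)\{\mathbf{ss}^T\},\quad(\hat E-E)\{|y|^2y^*\mathbf s\}\ \prec\ \sqrt{m/n}\prec\sqrt\varepsilon.\tag{B.1}$$

Below, we take union bounds over polynomially many events without further comment.

## C. PROOF OF THEOREM 2

In this appendix, the sources are those of (6). They satisfy (3) with constant $\sqrt3K$. Put $\hat{\mathbf R}=\hat E\{\mathbf{ss}^H\}$ and $\rho=m/n\prec\varepsilon$.

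By (7), $\boldsymbol\Gamma^H\boldsymbol\Gamma=\hat{\mathbf R}^{-1}$. Hence (B.1) gives the first assertion, and it also gives $\max_k\hat\nu_k\le1/2$. Since $\hat R_{ii}-1\prec n^{-1/2}$ and $\hat{\mathbf R}^{-1}=2\mathbf I-\hat{\mathbf R}+(\hat{\mathbf R}-\mathbf I)^2\hat{\mathbf R}^{-1}$, we have

$$\sum_k|\Gamma_{ki}|^2=1+O_\prec(\varepsilon).\tag{C.1}$$

**Step 1: a real representation.** Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $\mathbf J$ represent conjugation, and let $\boldsymbol\Omega$ represent multiplication by $j$. Both are orthogonal, $\mathbf J$ is symmetric, $\boldsymbol\Omega$ is antisymmetric, and $\mathbf J\boldsymbol\Omega=-\boldsymbol\Omega\mathbf J$.

Let $\boldsymbol\sigma_l$ be the record of source $l$ divided by $\sqrt n$, so that

$$E\{\boldsymbol\sigma_l\boldsymbol\sigma_l^T\}=(\mathbf I+\nu_l\mathbf J)/(2n).\tag{C.2}$$

Put $\mathbf S_l=[\boldsymbol\sigma_l\ \ \boldsymbol\Omega\boldsymbol\sigma_l]$ and $\mathbf S=[\mathbf S_1\cdots\mathbf S_m]$. Let $\mathbf T$ be the compression of $\mathbf J$ to the range of $\mathbf S$. By (7), the normalized records of the SUT outputs and their images under $\boldsymbol\Omega$ form an orthonormal eigenbasis of $\mathbf T$, with eigenvalues $\pm\hat\nu_k$.

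For $z=\omega+j\eta$ with $|\omega|\le2/3$, define

$$g=\frac1{2n}\operatorname{tr}(\mathbf T-z)^{-1},\qquad\tau=\eta+\operatorname{Im}g.$$

Let $r_l^+$ and $r_l^-$ be the diagonal entries of the $l$th $(2\times2)$ block of $[\mathbf S^T(\mathbf J-z)\mathbf S]^{-1}$. Changing to the eigenbasis gives

$$r_l^\pm=\sum_k\left[\frac{(\operatorname{Re}\Gamma_{kl})^2}{\pm\hat\nu_k-z}+\frac{(\operatorname{Im}\Gamma_{kl})^2}{\mp\hat\nu_k-z}\right].\tag{C.3}$$

Every row of $\boldsymbol\Gamma$ has squared norm at least $1/2$, so

$$\operatorname{Im}g\le\frac1n\sum_l\operatorname{Im}(r_l^++r_l^-).\tag{C.4}$$

Define the affine function $h(\nu)=\alpha+\nu\beta$, where

$$\alpha=-z-(1-z^2)g+2z\rho,\qquad\beta=1-(1+z^2)\rho+z(1-z^2)g.\tag{C.5}$$

For $|\nu|\le1/3$, the number $w=\operatorname{Re}[(1-z^2)(1-\nu z)]$ lies in $[0.4,1.3]$. The Cauchy–Schwarz inequality gives $|g|^2\le\rho\operatorname{Im}g/\eta$. Therefore

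$$-\operatorname{Im}h(\nu)=\eta+w\operatorname{Im}g+O\big(\rho\eta+\sqrt{\rho\eta\operatorname{Im}g}\big)\in[\tau/3,2\tau].\tag{C.6}$$

**Step 2: removing one source.** We claim that, for fixed $z$,

$$1/r_l^\pm=h(\pm\nu_l)+O_\prec(\eta\tau).\tag{C.7}$$

Condition on all sources except $l$. Let $V_l$ be the span of their columns in $\mathbf S$, which has dimension $2(m-1)$ with high probability. Let $\mathbf T_l$ be the compression of $\mathbf J$ to $V_l$. Let $\mathcal G$ equal $(\mathbf T_l-z)^{-1}$ on $V_l$ and zero on $V_l^\perp$, and put $g_l=\operatorname{tr}\mathcal G/(2n)$. Cauchy interlacing gives $|g_l-g|\le C/(n\eta)\prec\eta^3$.

By the Schur complement formula, the block containing $r_l^\pm$ is the inverse of $\mathbf S_l^T\mathbf W\mathbf S_l$, where

$$\mathbf W=(\mathbf J-z)-(\mathbf J-z)\mathcal G(\mathbf J-z).$$

We first find the conditional mean of $\mathbf S_l^T\mathbf W\mathbf S_l$. Use $\operatorname{tr}[\mathcal G(\mathbf J-z)]=2(m-1)$ and the identities

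$$(\mathbf J-z)^2=(1-z^2)-2z(\mathbf J-z),\qquad\mathbf J(\mathbf J-z)^2=(1+z^2)(\mathbf J-z)-z(1-z^2).$$

They show that $\operatorname{tr}\mathbf W/(2n)$ and $\operatorname{tr}(\mathbf{WJ})/(2n)$ equal $\alpha$ and $\beta$, with $(g,\rho)$ replaced by $(g_l,\rho-1/n)$. By (C.2), the diagonal entries of the mean are $h(\pm\nu_l)+O_\prec(\eta^3)$.

The off-diagonal entries of the mean vanish. Indeed, $\operatorname{tr}(\mathbf W\boldsymbol\Omega)=0$ because $\mathbf W$ is symmetric. Anticommutation and the invariance of $V_l$ under $\boldsymbol\Omega$ give

$$\operatorname{tr}(\mathbf W\boldsymbol\Omega\mathbf J)=(1-z^2)\operatorname{tr}(\mathcal G\boldsymbol\Omega\mathbf J)=(1-z^2)\operatorname{tr}(\mathbf T_l\mathcal G\boldsymbol\Omega)=0,$$

because $\mathbf T_l\mathcal G$ is also symmetric.

It remains to bound the fluctuation. The matrix $\mathbf I-\mathcal G(\mathbf J-z)$ vanishes on $V_l$ and equals $\mathbf I-\mathcal G\mathbf J$ on $V_l^\perp$. Hence

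$$\|\mathbf W\|_F^2\le C(2n+\|\mathcal G\|_F^2)=2Cn(1+\operatorname{Im}g_l/\eta)\le C'n\tau/\eta.$$

By Lemma 1, each entry of $\mathbf S_l^T\mathbf W\mathbf S_l$ differs from its mean by $O_\prec(\sqrt{\tau/(n\eta)})$. This is $O_\prec(\eta\tau)$, since $\tau\ge\eta$ and $n\eta^4\ge1/L$. Inverting the $(2\times2)$ matrix, and using $|h|\ge\tau/3$, proves (C.7).

**Step 3: locating the band.** Equation (C.7) holds simultaneously for all $l$ and all $\omega$ in a grid of spacing $1/N$. Fix an uncrowded source $i$.

At $\omega=\pm2/3$ we have $|g|\le6\rho$, so $\operatorname{Re}h(\nu_i)=\nu_i-\omega+O(\rho)$. Thus $\operatorname{Re}h(\nu_i)$ changes sign between these endpoints. Its derivative in $\omega$ is $O(\eta^{-2})$. We can therefore fix a grid point at which

$$|\operatorname{Re}h(\nu_i)|\le C\eta^2,\qquad|h(\nu_i)|\le3\tau.\tag{C.8}$$

At this point,

$$|h(\nu)|\ge c(|\nu-\nu_i|+\tau)\quad\text{for }|\nu|\le1/3.\tag{C.9}$$

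If $\tau>1/20$, this follows from (C.6). Otherwise, use the identity $\beta+z\alpha=(1-z^2)(1-\rho)$, which gives

$$\beta(1-z\nu_i)=(1-z^2)(1-\rho)-zh(\nu_i).$$

It follows that $|\beta|\ge1/3$. Then $|\nu-\nu_i|/3\le|h(\nu)|+3\tau\le10|h(\nu)|$, which proves (C.9).

**Step 4: size and leakage.** Equations (C.6) and (C.7) give $\operatorname{Im}r_l^\pm\le C\tau/|h(\pm\nu_l)|^2$. Also, $|-\nu_l-\nu_i|\ge|\nu_l-\nu_i|$. Substituting (C.9) in (C.4), we obtain

$$\operatorname{Im}g\le\frac{C\tau}n\sum_l\frac1{(\lambda_l-\lambda_i)^2+\eta^2}=C\tau\frac Nn\Phi_i\le CL\varepsilon(\eta+\operatorname{Im}g).$$

Since $L\varepsilon\to0$, it follows that $\operatorname{Im}g\prec\varepsilon\eta$.

Choose $q$ with $|q\eta-|\omega||\le\eta$. Each $k\in\mathcal B_q$ contributes at least $1/(10\eta)$ to $2n\operatorname{Im}g$. Therefore $|\mathcal B_q|\le20n\eta\operatorname{Im}g\prec\varepsilon\sqrt N$.

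Finally, (C.6)–(C.8) now give $1/r_i^+=-j\eta(1+O_\prec(\varepsilon))$. Each $k\notin\mathcal B_q$ has $|\pm\hat\nu_k-\omega|>\eta$, so (C.3) yields

$$1+O_\prec(\varepsilon)=\eta\operatorname{Im}r_i^+\le\sum_k|\Gamma_{ki}|^2-\frac12\sum_{k\notin\mathcal B_q}|\Gamma_{ki}|^2.$$

Comparison with (C.1) completes the proof. □

## D. PROOF OF THEOREM 3

Condition on the first batch, and take the band given by Theorem 2. Write $\approx$ for equality up to $O_\prec(\sqrt\varepsilon)$ in the Euclidean or Frobenius norm. With $\mathbf f=\mathbf f_i/\|\mathbf f_i\|$ and $\mathbf c=\mathbf F^H\mathbf f$, Theorem 2 gives

$$\|\mathbf F\|\le2,\qquad d\prec\varepsilon\sqrt N,\qquad\mathbf f\approx\mathbf f_i,\qquad\mathbf c\approx\mathbf e_i.$$

Consequently,

$$Q(\mathbf{ff}^H)=\mathbf F\operatorname{diag}(\kappa_l|c_l|^2)\mathbf F^H\approx\kappa_i\mathbf{ff}^H.\tag{D.1}$$

**Step 1: the estimator.** For $\mathbf F=\mathbf I$, expansion of the fourth moments gives

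$$\tfrac12E\{\operatorname{tr}(\boldsymbol\Delta\mathbf X)\operatorname{tr}(\boldsymbol\Delta\mathbf Y)\}=\sum_l\kappa_lX_{ll}Y_{ll}+\operatorname{tr}(\mathbf{XY})+\sum_{k,l}\lambda_k\lambda_lX_{kl}Y_{kl}.$$

The same expression with $\boldsymbol\Delta'$ equals the last two terms. Replacing $\mathbf X,\mathbf Y$ by $\mathbf F^H\mathbf{XF},\mathbf F^H\mathbf{YF}$ shows that (11) is unbiased for every $\mathbf F$.

For a fixed unit vector $\mathbf w$, Lemma 1 gives

$$\|\operatorname{tr}(\boldsymbol\Delta\mathbf X)\|_{(p)}\le Cp^3\|\mathbf X\|_F,\quad\big\|\|\boldsymbol\Delta\|_F\big\|_{(p)}\le Cp^3d,\quad\|\boldsymbol\Delta\mathbf w\|_{(p)}\le Cp^3\sqrt d,\tag{D.2}$$

and likewise for $\boldsymbol\Delta'$. Apply Lemma 2 to the rank-one operators in (11), with $\beta=d^2$ and $v=Cd^2$. In operator norm on the space of Hermitian matrices,

$$\hat Q_2-Q,\quad\hat Q_3-Q\ \prec\ d/\sqrt n+d^2/n\prec\varepsilon.\tag{D.3}$$

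**Step 2: the matrices $\mathbf H_k$.** The nuclear norm of $Q$ is at most $\sum_l|\kappa_l|\|\mathbf f_l\|^4\le Cd$. Thus $r\le Cd$ by (D.3) and Weyl's inequality.

The discarded eigenvalues of $\hat Q_2$ differ from $\kappa_i$ by at least $\kappa_0/2$. By (D.1) and (D.3), $\mathbf{ff}^H$ is within $O_\prec(\sqrt\varepsilon)$ of the retained span. Neither $\boldsymbol\Sigma$ nor the distribution of (12) depends on the choice of orthonormal basis, so we may take $\mathbf X_1\approx\mathbf{ff}^H$. We claim that

$$\mathbf H_1\approx\kappa_i\mathbf{ff}^H,\qquad\sum_{k\ge2}\|\mathbf H_k\mathbf f\|^2\prec\varepsilon.\tag{D.4}$$

The first relation follows from (D.1) and (D.3). For the second, Bessel's inequality gives

$$\sum_{k\ge2}\|Q(\mathbf X_k)\mathbf f\|^2\le C\sum_l|c_l|^2\sum_{k\ge2}(\mathbf f_l^H\mathbf X_k\mathbf f_l)^2\le C\sum_{l\ne i}|c_l|^2+C\|\mathbf f_i\mathbf f_i^H-\mathbf X_1\|_F^2\prec\varepsilon.$$

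The third batch is independent of the $\mathbf X_k$. By (D.2), the stacked vector $(\operatorname{tr}(\boldsymbol\Delta\mathbf X_k)\boldsymbol\Delta\mathbf f)_k$ satisfies Lemma 2 with $\beta=\sqrt{rd}$ and $v=Crd$, as does its counterpart for $\boldsymbol\Delta'$. The sampling error of the stacked vector is therefore $O_\prec(\sqrt{rd/n})=O_\prec(\varepsilon)$. This proves (D.4).

**Step 3: the projector.** Let $\boldsymbol\Pi$ project onto the eigenvalues of $\boldsymbol\Sigma$ that are at most $1.21\kappa_i^2$. Put $\mathbf w=(\mathbf I-\boldsymbol\Pi)\mathbf f$ and $\zeta=(\mathbf w^H\boldsymbol\Sigma\mathbf w)^{1/2}$, so that $\zeta\ge1.1|\kappa_i|\|\mathbf w\|$. By (D.4) and the Cauchy–Schwarz inequality,

$$\zeta^2=\mathbf w^H\mathbf H_1^2\mathbf f+\sum_{k\ge2}(\mathbf H_k\mathbf w)^H\mathbf H_k\mathbf f\le\frac{\zeta^2}{1.21}+O_\prec(\sqrt\varepsilon)\,\zeta.$$

Hence $\zeta\prec\sqrt\varepsilon$ and $\boldsymbol\Pi\mathbf f\approx\mathbf f$. In particular, $\boldsymbol\Pi$ is nonzero and is among the projectors tried.

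**Step 4: the random draws.** Write $\mathbf Z=g_1\boldsymbol\Pi\mathbf H_1\boldsymbol\Pi+\mathbf Z'$. A Hermitian Gaussian series with coefficients $\mathbf Y_k$ has norm above $t$ with probability at most $2d\exp[-t^2/(2\|\sum\mathbf Y_k^2\|)]$ [22]. For $\mathbf Z'$, we have $\|\sum\mathbf Y_k^2\|\le\|\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\Pi\|\le1.21\kappa_i^2$.

With $\ell=\sqrt{2\log(4d)}$, it follows that $\|\mathbf Z'\|\le1.1|\kappa_i|\ell$ with probability at least $1/2$. Averaging over the $g_k$ also gives

$$E\{\|\mathbf Z'\mathbf f\|^2\}\le2\sum_{k\ge2}\|\mathbf H_k\mathbf f\|^2+2\zeta^2\prec\varepsilon.$$

With probability at least $3/4$, $\|\mathbf Z'\mathbf f\|^2$ is at most four times this mean. Independently, $g_1\ge1.2\ell$ with probability at least $cd^{-2}$.

When all three events occur, $\mathbf Z/(g_1\kappa_i)$ is within $O_\prec(\sqrt\varepsilon)$ of a Hermitian matrix $\mathbf{ff}^H+\mathbf Z''$ with $\mathbf Z''\mathbf f=\mathbf 0$ and $\|\mathbf Z''\|\le11/12$. By the Davis–Kahan theorem, its dominant eigenvector is within $O_\prec(\sqrt\varepsilon)$ of $\mathbf f$, up to phase. All $\lceil d^2L^2\rceil$ draws fail with probability at most $e^{-cL^2}$. Since $\mathbf F^H\mathbf f\approx\mathbf e_i$, the theorem follows. □

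## E. PROOF OF THEOREM 4

There are $O(N^{7/4}L^2)$ candidates, all independent of the fourth and later batches.

**Screening.** For a candidate $\mathbf v$, put $\mathbf c=\boldsymbol\Gamma^H\mathbf v$ and $\mathbf D=\operatorname{diag}(\kappa_l|c_l|^2)$. Then $\|\mathbf c\|=1+O_\prec(\sqrt\varepsilon)$. Apply (D.2) with $d=m$, and Lemma 2 with $\beta=m$ and $v=Cm$. In spectral norm,

$$\hat Q_4(\mathbf{vv}^H)=\boldsymbol\Gamma\mathbf D\boldsymbol\Gamma^H+O_\prec(\sqrt\varepsilon).$$

For the candidates of Theorem 3, the right side is $\kappa_i\mathbf{vv}^H+o(1/L)$. These candidates therefore pass (13).

Conversely, every accepted candidate satisfies $\|\mathbf D-\hat\kappa\mathbf{cc}^H\|\le2/L$. Thus $\mathbf D$ has one diagonal entry of modulus at least $\kappa_0/3$, say the $i$th, and its other entries are $O(1/L)$. It follows that $|\kappa_i|\ge\kappa_0/4$. The Davis–Kahan theorem gives $\mathrm{ICI}_i(\mathbf G^H\mathbf v)^{1/2}\le C/L$.

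**Refinement.** Let $\mathbf c$ now be the unit vector in the direction of $\mathbf A^H\mathbf b$ before an update. It is independent of the batch used in that update. For $y=\mathbf c^H\mathbf s$, the moment–cumulant relation reads

$$E\{|y|^2y^*\mathbf s\}=(\kappa_l|c_l|^2c_l)_{l=1}^m+2\mathbf c+E\{y^2\}^*E\{y\mathbf s\}.$$

Multiplying (14) by $\mathbf A^H$ replaces $\mathbf x$ by $\mathbf s$ throughout. By (B.1), the updated combined vector, including the effect of the scaling, is

$$(\kappa_l|c_l|^2c_l)_{l=1}^m+O_\prec(\sqrt{m/N}).$$

Let $\xi_t$ be the value of $\mathrm{ICI}_i^{1/2}$ after $t$ updates. While $\xi_t\le1$, we obtain $\xi_{t+1}\le\max(C\xi_t^3,\delta)$, where $\delta\prec\sqrt{m/N}$ and $\delta=o(1)$. Since $\xi_0=O(1/L)$, induction gives

$$\sqrt C\,\xi_t\le\max\big((\sqrt C\,\xi_0)^{3^t},\sqrt C\,\delta\big).$$

At $t=\lceil\log L\rceil$ we have $3^t\ge L$, so the first term is at most $1/N$. Hence $\mathrm{ICI}_i\prec m/N$, which gives (15) for large enough $a$.

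By (B.1), two outputs have sample correlation of modulus $1-o(1)$ if they belong to the same source, and $o(1)$ otherwise. The final selection therefore keeps exactly one output for each source found.

**Cost.** Each of the $O(N^{1/4})$ bands costs $O(Nd^4+d^7L^2)$ operations, with $d\le\sqrt N$. Each candidate costs $O(Nm^2)=O(N^3)$ operations. The total is $O(N^5)$. □

## F. PROOF OF THEOREM 5

Here constants depend only on $K$ and $\lambda_*$. Put $\ell=\log(mN)$ and $\chi=D^3\ell^3/\Phi_i$. By enlarging the constant in (17), we may assume that $D\ge1$ and that $\chi$ is below a small constant.

**Step 1: selecting a cluster.** Let $M(\delta)$ count the coefficients within $\delta$ of $\lambda_i$. Summing over the $O(\ell)$ scales $\delta=2^kN^{-1/4}<2$, $k\ge0$, gives $\Phi_i\le4\sum_\delta M(\delta)/(N\delta^2)$. Some scale therefore has $M(\delta)\ge c\Phi_iN\delta^2/\ell$.

List the $M'=M(\delta)-1$ coefficients of the other sources in this interval as $\mu_1\le\dots\le\mu_{M'}$. Let $k_0$ maximize $\mu_k-4\delta k/M'$. Comparison with $k=1$ gives $k_0\le M'/2+1$. For $k\ge k_0$, maximality gives $\mu_k-\mu_{k_0}\le4\delta(k-k_0)/M'$.

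Keep the coefficients with $k\ge k_0$, and rename them $\mu_1,\dots,\mu_{d-1}$. Then

$$0\le\mu_k-\mu_1\le\frac{4\delta k}d,\qquad d\ge\frac{c\Phi_iN\delta^2}\ell\ge\frac{c\Phi_i\sqrt N}\ell.\tag{F.1}$$

**Step 2: the two distributions.** Let $\mathbf O$ be the orthogonal Helmert matrix with columns

$$\mathbf o_0=\frac{(1,\dots,1)^T}{\sqrt d},\qquad\mathbf o_k=\frac{(1,\dots,1,-k,0,\dots,0)^T}{\sqrt{k(k+1)}},\quad1\le k<d,$$

where $\mathbf o_k$ begins with $k$ ones. Assign $\mathbf o_0$ to source $i$, and assign $\mathbf o_k$ to the source with coefficient $\mu_k$. The resulting pseudocovariance matrix is

$$\mathbf P=\mu_1\mathbf I+(\lambda_i-\mu_1)\mathbf o_0\mathbf o_0^T+\sum_k(\mu_k-\mu_1)\mathbf o_k\mathbf o_k^T.$$

Its diagonal entries lie in $[0,\lambda_*]$. For $u<v$, (F.1) gives

$$|P_{uv}|\le\frac\delta d+\frac{4\delta}d+\sum_{k=v}^{d-1}\frac{4\delta}{d(k+1)}\le\frac{C\delta\ell}d.\tag{F.2}$$

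Under $E_1$, mix these $d$ sources by $\operatorname{diag}(\boldsymbol\sigma)\mathbf O$, where $\boldsymbol\sigma$ is uniform on $\{\pm1\}^d$. Under $E_0$, let the $d$ channels be independent zero-mean Gaussian variables with unit power and pseudovariances $P_{uu}$.

In both cases, leave the other $m-d$ Gaussian sources unmixed. Averaging $p$ over those channels preserves both means and increases neither the degree nor the variance. We may therefore ignore them.

**Step 3: Hermite coefficients.** Scale the real and imaginary parts of one snapshot to obtain $\boldsymbol\xi\in\mathbb R^{2d}$ that is standard Gaussian under $E_0$. The scale factors are bounded because $\lambda_*<1$.

For the mixture with all signs positive, put $\mathbf C=\operatorname{Cov}(\boldsymbol\xi)-\mathbf I$ and $h_\alpha=E\{\mathrm{He}_\alpha(\boldsymbol\xi)\}$, where $\mathrm{He}_\alpha$ is the Hermite polynomial with multi-index $\alpha$. Since the interferers are Gaussian, near $\mathbf t=\mathbf 0$ we have

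$$\sum_\alpha\frac{h_\alpha\mathbf t^\alpha}{\alpha!}=E\{e^{\mathbf t^T\boldsymbol\xi-\|\mathbf t\|^2/2}\}=e^{\mathbf t^T\mathbf{Ct}/2}\,\psi(\mathbf a_1^T\mathbf t,\mathbf a_2^T\mathbf t).\tag{F.3}$$

Here $\psi$ is the moment generating function of $(\operatorname{Re}s_i,\operatorname{Im}s_i)$ divided by that of a Gaussian vector with the same covariance. The entries of $\mathbf a_1$ and $\mathbf a_2$ are $O(d^{-1/2})$. By (F.2), the entries of $\mathbf C$ are $O(\delta\ell/d)$.

The function $\psi$ has no terms of degree one, two, or three. By (3), its coefficients of degree $k$ have total modulus at most $C^k$. Put $w=(2d)^{-1/2}\sum_ut_u$. Each coefficient of (F.3) is then bounded in modulus by the corresponding coefficient of

$$e^{C\delta\ell w^2}\Big(1+\sum_{k\ge4}(Cw)^k\Big)=\sum_k\phi_kw^k.$$

In this series, $\phi_0=1$, $\phi_1=\phi_3=0$, $\phi_2=C\delta\ell$, and $\phi_k\le(C'\ell)^{k/2}$. For $|\alpha|=k$, it follows that

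$$\frac{h_\alpha^2}{\alpha!}\le k!\,\phi_k^2\cdot\frac{k!}{\alpha!}(2d)^{-k}.\tag{F.4}$$

**Step 4: summation.** The signs multiply $h_\alpha$ by $\boldsymbol\sigma^\alpha=\prod_{u\le d}\sigma_u^{\alpha_u+\alpha_{u+d}}$. Normalized Hermite polynomials are orthonormal under $E_0$. By the Cauchy–Schwarz inequality, $|E_1\{p\}-E_0\{p\}|^2\le V\operatorname{Var}_0\{p\}$, where

$$1+V=\sum_{|\alpha^{(1)}|+\dots+|\alpha^{(N)}|\le D}\Big(E\prod_{t=1}^N\boldsymbol\sigma^{\alpha^{(t)}}\Big)^2\prod_{t=1}^N\frac{h_{\alpha^{(t)}}^2}{\alpha^{(t)}!}.$$

Each expectation over the signs is zero or one, so its square may be removed. Put $\bar\sigma=d^{-1}\sum_u\sigma_u$. Applying (F.4) and the multinomial theorem gives

$$1+V\le\sum_{k_1+\dots+k_N\le D}E\{\bar\sigma^{k_1+\dots+k_N}\}\prod_{t=1}^Nk_t!\,\phi_{k_t}^2.$$

Since $0\le E\{\bar\sigma^k\}\le(D/d)^{k/2}$ for $k\le D$,

$$1+V\le\Big[1+\frac{C\delta^2\ell^2D}d+\sum_{k=4}^D\Big(\frac{CD^3\ell^2}d\Big)^{k/2}\Big]^N.$$

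By (F.1), $\delta^2\ell^2D/d\le C\chi/N$ and $D^3\ell^2/d\le C\chi/\sqrt N$. For small $\chi$, the bracket is therefore at most $1+C\chi/N$. Thus $V\le e^{C\chi}-1\le C'\chi$, which proves (17). □
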